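# Sharp Error Bounds and the Consistency Threshold for Tilted Gradient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tilted gradient learning (TGL) estimates the gradient of a regression function by minimizing a pairwise Taylor loss with bandwidth $s$ and tilt $t$. For a $\zeta$-Hölder density and $n$ input variables, Liu et al. stated an approximation error of order $e^{C|t|}s^{\zeta/2}$. We determine the true order. On a cube, with $\zeta<1/2$, $\theta=ts^{-n-2}$ and the best regularization parameter, the worst-case error is comparable to
$$\min\{1,\ (s^2+|\theta|)^{3/(5-2\zeta)}+|\theta|s^{2\zeta-1}\}$$
for every real $t$. The upper bound holds on all Lipschitz domains. Under exactly the original assumptions, TGL is uniformly consistent if and only if $|t|=o(s^{n+3-2\zeta})$. The earlier statement therefore fails for fixed $t\ne0$, while much faster rates hold for small tilts. We also prove finite-sample bounds, and show that every fixed negative tilt is consistent when the noise is independent of the input and has a density in $H^1$, with no moment condition.

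**Keywords:** gradient learning; tilted empirical risk minimization; reproducing kernel Hilbert spaces; approximation error; lower bounds

## 1. Introduction

The partial derivatives of a regression function show which inputs affect the response. Estimating them allows variable selection without a linear or additive model. Mukherjee and Zhou [1] introduced gradient learning (GL) for this purpose. With $m$ observations, $n$ variables and a $\zeta$-Hölder density, they obtained the rate $m^{-\zeta/(2n+4+6\zeta)}$, based on an approximation error of order $s^{\zeta/2}$ in the bandwidth $s$.

The method has since been developed in several directions. Ying and Campbell [2] used multi-task kernels, and Mukherjee et al. [3] treated manifolds. Guo [4] studied early stopping, Ye and Xie [5] added a sparsity penalty, and Feng et al. [6] introduced robust losses. A different approach differentiates a kernel ridge regression fit, for which optimal or nearly optimal rates are known under light-tailed noise [7,8].

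Tilted empirical risk minimization [9] replaces an average of losses by an exponential average with parameter $t$. Its statistical properties are studied in [10,11]. Liu et al. [12] combined it with GL to obtain TGL. Their main result [12, Theorem 2] states that, with $s\asymp m^{-1/(n+2+3\zeta)}$, the population minimizer has error at most
$$Ce^{C|t|}m^{-\zeta/(2n+4+6\zeta)}\asymp e^{C|t|}s^{\zeta/2}.$$
We know of no later error bound for TGL. A related pairwise criterion, minimum error entropy, was analyzed by Fan et al. [13]. They showed that it is consistent for independent noise or a large scale parameter, and can be inconsistent otherwise. In TGL the tilt also interacts with the shrinking bandwidth, and we quantify this interaction exactly. Our contributions are as follows.

- **Exact error order.** On Lipschitz domains we raise the exponent of $s$ from $\zeta/2$ to $6/(5-2\zeta)$ and find the additional error caused by the tilt (Theorem 1). A lower bound matches this for every tilt, whatever the regularization parameter (Theorem 2).
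- **Consistency threshold.** Under exactly the assumptions of [12], we prove the bound $s^{2\zeta}+|t|s^{2\zeta-n-3}$. The condition $|t|=o(s^{n+3-2\zeta})$ is necessary and sufficient for uniform consistency. In particular, the statement of [12] is false for fixed $t\neq0$.
- **Sample guarantees.** The upper bounds extend to the empirical scheme (Theorem 3). For independent noise, including Cauchy noise, we obtain a rate for every fixed negative tilt (Theorem 4).

Section 2 introduces the objective and proves the matching bounds. Section 3 treats the empirical scheme, Section 4 treats independent noise, and Section 5 concludes.

## 2. Learning Objective

We first recall TGL and then bound its error from above and below.

### 2.1. Tilted Gradient Learning

Let $X\subset\mathbb R^n$ be compact and $Y\subset\mathbb R$. Let $\rho$ be a probability measure on $Z=X\times Y$, with marginal $\rho_X$ and regression function $f_\rho$. The target is $f^*=\nabla f_\rho$. The letters $f,g$ denote vector fields in $\mathcal H_K^n$, the $n$-fold reproducing kernel Hilbert space of a Mercer kernel $K$. Its norm is $\|\cdot\|_K$, and $\|\cdot\|_\rho$ is the $L^2(\rho_X)$ norm.

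Let $z=(x,y)$ and $\tilde z=(\tilde x,\tilde y)$ be independent with law $\rho$. For $0<s\le1$ put
$$u=x-\tilde x,\qquad w=e^{-|u|^2/2s^2},\qquad \omega=s^{-n-2}w,\qquad r_f=y-\tilde y-f(\tilde x)\cdot u .$$
The scheme of [12] is
$$f_{\lambda,t}\in\arg\min_{f\in\mathcal H_K^n}\{\mathcal E(f,t)+\lambda\|f\|_K^2\},\qquad \mathcal E(f,t)=\frac1t\log P(f),\qquad P(f)=\mathbb E\,e^{t\omega r_f^2}.\tag{1}$$
For $t=0$ we set $\mathcal E(f,0)=\mathbb E[\omega r_f^2]$, which is GL. Minimizers exist because $\mathcal E\ge0$ and bounded sequences in $\mathcal H_K^n$ have subsequences converging both weakly and uniformly. Our results hold for every global minimizer.

We write $\theta=ts^{-n-2}$ and $a=t\omega=\theta w$. We often use the identity $\int_{\mathbb R^n}\omega|u|^q\,du=C_qs^{q-2}$ for $q\ge0$.

### 2.2. Main Results

The following assumptions are those of [12], with all constants collected in one number $L\geq1$.

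**Assumption 1.** *$K$ is the restriction to $X\times X$ of a function with $C^3(\mathbb R^{2n})$ norm at most $L$, and $\|f^*\|_K\le L$. The remainder $R=f_\rho(x)-f_\rho(\tilde x)-f^*(\tilde x)\cdot u$ satisfies $|R|\le L|u|^2$.*

**Assumption 2.** *On $Z$ we have $|x|,|y|\le L$, and $\rho$ has a density $p$ with $L^{-1}\le p\le L$ and $|p(z)-p(\tilde z)|\le L|z-\tilde z|^\zeta$, where $\zeta>0$.*

The marginal density $p_X$ is then $\zeta$-Hölder and bounded above and below on $X$. We consider two conditions on the boundary.

- **Case I** (the condition of [12]). For all $r>0$, $\rho_X\{x:\operatorname{dist}(x,\mathbb R^n\setminus X)\le r\}\le Lr^{4\zeta}$.
- **Case II.** $X$ is the closure of a bounded connected Lipschitz domain, and $\zeta<1/2$.

Positive constants $c,C$ depend only on $n,\zeta,L$ and, in Case II, on $X$.

**Remark 1.** *Case I forces $\zeta\le1/4$. If $X$ has empty interior, the boundary layer has mass one for every $r$. Otherwise $X$ contains a cube. Each line through this cube parallel to the first axis meets the layer in length at least $r$, for small $r$. The mass of the layer is thus at least a constant times $r$.*

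We record the regularity that follows from Assumption 1. Since $\|K_x-K_{\tilde x}\|_K^2\le C|u|^2$, each $g$ has supremum norm and Lipschitz constant at most $C\|g\|_K$.

In Case II, the map $x\mapsto K_x$ is continuously differentiable in the interior, with $\langle\partial_lK_x,\partial_lK_{\tilde x}\rangle_K=\partial_{x^l}\partial_{\tilde x^l}K(x,\tilde x)$ [14, Lemma 4.34]. Hence $\|\partial_lK_x-\partial_lK_{\tilde x}\|_K^2\le C|u|$, and the Jacobian $Dg$ has $C^{1/2}$ norm at most $C\|g\|_K$. Two points of a Lipschitz domain are joined in the domain by a path of length at most $C|u|$. Integration along such a path gives, with $H=Df^*$,
$$|g(x)-g(\tilde x)-Dg(\tilde x)u|\le C\|g\|_K|u|^{3/2},\qquad |R-\tfrac12u^\top H(\tilde x)u|\le C|u|^{5/2}.\tag{2}$$
In this case the boundary layer of width $r$ has measure at most $Cr$. Also, each $\tilde x\in X$ is the vertex of a cone in $X$ of fixed height and aperture, so
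$$\int_{x\in X,\ |u|\le r}(b\cdot u)^2dx\ge c\,r^{n+2}|b|^2\qquad(b\in\mathbb R^n,\ 0<r\le1).\tag{3}$$

**Definition 1.** *Let $\psi_a(r)=re^{ar^2}$ and*
$$S(f,g)=\mathbb E[\omega\,\psi_a(r_f)\,g(\tilde x)\cdot u],\qquad B(g)=S(f^*,g),\qquad Q(g)=\mathbb E[\omega\,(g(\tilde x)\cdot u)^2].$$
*For $0<\lambda\le1$ let $\|g\|_\lambda^2=\|g\|_\rho^2+\lambda\|g\|_K^2$. Put $h=\lambda^{1/2}$ in Case I and $h=\lambda^{1/3}$ in Case II.*

Differentiating (1) shows that $f=f_{\lambda,t}$ satisfies
$$S(f,g)=\lambda P(f)\langle f,g\rangle_K\qquad\text{for all }g\in\mathcal H_K^n.\tag{4}$$
We shall compare the bias functional $B$ with the quadratic form $Q$.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold in either case.*

*(i) $Q(g)\le C\|g\|_\rho^2$. Moreover $\|g\|_\lambda^2\le C(Q(g)+\lambda\|g\|_K^2)$, provided in Case I that $\lambda\ge s^{4\zeta}$.*

*(ii) In Case II, $g$ has an extension $\bar g$ to $\mathbb R^n$ with $\|\bar g\|_{L^2}+h\|D\bar g\|_{L^2}\le C\|g\|_\lambda$.*

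*(iii) The extension $G$ of $g$ by zero satisfies $\|G(\cdot+v)-G\|_{L^1}\le C(|v|^\zeta+\min\{1,|v|/h\})\|g\|_\lambda$.*

**Proof of Lemma 1.** (i) The first bound follows from $\int\omega|u|^2du=C$. In Case II, (3) with $r=s$ gives $Q(g)\ge c\|g\|_\rho^2$. In Case I the same argument applies to points $\tilde x$ at distance more than $s$ from the complement of $X$. The other points contribute at most $Cs^{4\zeta}\|g\|_K^2$ to $\|g\|_\rho^2$.

(ii) By (2) and (3),
$$h^{n+2}|Dg(\tilde x)|^2\le C\int_{x\in X,\,|u|\le h}\big(|g(x)|^2+|g(\tilde x)|^2+h^3\|g\|_K^2\big)dx .$$
Integrating in $\tilde x$ gives $h\|Dg\|_{L^2(X)}\le C\|g\|_\lambda$. Now apply Stein's extension operator for Lipschitz domains, which is bounded on both $L^2$ and $H^1$ [15, Chapter VI].

(iii) For $|v|\ge h$ use $\|G\|_{L^1}\le C\|g\|_\rho$. Let $|v|<h$. Points with both $x$ and $x+v$ in $X$ contribute at most $C|v|h^{-1}\|g\|_\lambda$, by the Lipschitz bound in Case I and by (ii) in Case II. The rest is at most twice the integral of $|g|$ over the boundary layer of width $|v|$. In both cases this layer has measure at most $C|v|^{2\zeta}$, so the Cauchy–Schwarz inequality completes the proof. □

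The next lemma captures a cancellation that is lost by taking absolute values inside the integral. It is an estimate of the type used in Young integration [16], and its proof is the dyadic argument behind Marchaud's inequality [17].

**Lemma 2.** *Let $q,q'$ be conjugate exponents, $\phi_1\in L^q(\mathbb R^n)$, $\phi_2\in L^{q'}(\mathbb R^n)$ and $0<\zeta'<1-\zeta$. Suppose that for all $v$,*
$$\|\phi_1(\cdot+v)-\phi_1\|_{L^q}\le|v|^\zeta,\qquad \|\phi_2(\cdot+v)-\phi_2\|_{L^{q'}}\le|v|^{\zeta'}+\min\{1,|v|/h\}.$$
*Then $I(u)=\int(\phi_1(x+u)-\phi_1(x))\phi_2(x)\,dx$ satisfies $|I(u)|\le C_{\zeta,\zeta'}(|u|^{\zeta+\zeta'}+|u|h^{\zeta-1})$.*

**Proof of Lemma 2.** A change of variables gives
$$2I(u)-I(2u)=\int(\phi_1(x+u)-\phi_1(x))(\phi_2(x)-\phi_2(x-u))\,dx .$$
Since $I$ is bounded, $I(u)=\sum_{j\ge0}2^{-j-1}\big(2I(2^ju)-I(2^{j+1}u)\big)$. With $r_j=2^j|u|$, Hölder's inequality yields
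$$|I(u)|\le|u|\sum_{j\ge0}r_j^{\zeta-1}\big(r_j^{\zeta'}+\min\{1,r_j/h\}\big).$$
The first part is a geometric series. The second splits at $r_j=h$ into two geometric series, each at most $Ch^{\zeta-1}$. □

Let $\mu(x)=\mathbb E[(y-f_\rho(x))^3\mid x]$ and define
$$B_0(g)=\mathbb E[\omega R\,g(\tilde x)\cdot u],\qquad B_1(g)=\mathbb E[\omega w\,(\mu(x)-\mu(\tilde x))\,g(\tilde x)\cdot u],\qquad B_2=B-B_0-\theta B_1 .$$
Thus $B_0$ comes from the Taylor remainder and $B_1$ from the skewness of the noise. None of these functionals depends on $\lambda$.

**Lemma 3.** *Under Assumptions 1 and 2, let $|\theta|\le1$ and $\Gamma=s^{2\zeta-1}+h^{\zeta-1}$. In both cases,*
$$|B_0(g)|\le Cs\|g\|_\lambda,\qquad |B_1(g)|\le C\Gamma\|g\|_\lambda,\qquad |B_2(g)|\le C(\theta^2\Gamma+|\theta|s)\|g\|_\lambda .$$
*In Case II we also have $|B_0(g)|\le C(s^{3/2}+s^2h^{\zeta-1})\|g\|_\lambda$.*

**Proof of Lemma 3.** The first bound follows from $|R|\le L|u|^2$. Let $\xi=(y-f_\rho(x))-(\tilde y-f_\rho(\tilde x))$, so that $r_{f^*}=\xi+R$. Then
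$$\psi_a(\xi+R)=R+\sum_{j\ge0}\frac{a^j}{j!}\xi^{2j+1}+O(|\theta||u|^2).$$
The last term contributes $O(|\theta|s\|g\|_\rho)$ to $B(g)$. Put $T_j=\mathbb E[\omega w^j\xi^{2j+1}g(\tilde x)\cdot u]$. Since $T_0=0$ and $T_1=B_1(g)$, the bounds on $B_1$ and $B_2$ follow from
$$|T_j|\le C^j\,\Gamma\|g\|_\lambda\qquad(j\ge1).\tag{5}$$

To prove (5), let $M_i(x)=\int_Y(y-f_\rho(x))^ip(x,y)\,dy$. As $f_\rho$ is Lipschitz, the supremum norm and $\zeta$-Hölder seminorm of $M_i$ are at most $C^{i+1}$. Extend $M_i$ to $\mathbb R^n$ with the same bounds. For $N=2j+1$,
$$p_X(x)p_X(\tilde x)\,\mathbb E[\xi^N\mid x,\tilde x]=\sum_{i=0}^N(-1)^i\binom Ni\big(M_{N-i}(x)-M_{N-i}(\tilde x)\big)M_i(\tilde x),$$
because the subtracted terms cancel in pairs when $N$ is odd.

Fix $u$, multiply one summand by $g^l(\tilde x)$, and integrate over those $\tilde x\in X$ with $\tilde x+u\in X$. By Lemma 1(iii), dropping the constraint $\tilde x+u\in X$ changes the integral by at most
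$$C^j|u|^\zeta\|G(\cdot+u)-G\|_{L^1}\le C^j\big(|u|^{2\zeta}+|u|h^{\zeta-1}\big)\|g\|_\lambda .$$
The unconstrained integral obeys the same bound. This follows from Lemma 1(iii) and Lemma 2, applied after rescaling with $q=\infty$, $\zeta'=\zeta$, $\phi_1=M_{N-i}$ and $\phi_2=M_iG^l$. Integrating against $\omega|u|\,du$ and summing over $i$ and $l$ proves (5).

Finally consider $B_0$ in Case II. Extend $p_X$ by zero, and extend $H$ to a bounded $\frac12$-Hölder function. By (2),
$$B_0(g)=\frac12\sum_{i,k,l}\int\omega\,u^iu^ku^lJ_{ikl}(u)\,du+O(s^{3/2}\|g\|_\rho),$$
where $J_{ikl}(u)=\int\phi_2(x)p_X(x)p_X(x+u)\,dx$ and $\phi_2=H_{ik}\bar g^l$. Only the odd part of $J_{ikl}$ contributes.

For fixed $u$, the difference $J_{ikl}(u)-J_{ikl}(-u)$ is the integral $I(u)$ of Lemma 2 with $\phi_1(x)=p_X(x)p_X(x-u)$. We have $\|\phi_1(\cdot+v)-\phi_1\|_{L^2}\le C|v|^\zeta$ uniformly in $u$, since $\zeta<1/2$. Lemma 1(ii) gives the hypothesis on $\phi_2$ with $q'=2$ and $\zeta'=1/2$, up to the factor $C\|g\|_\lambda$. The difference is therefore at most $C(|u|^{\zeta+1/2}+|u|h^{\zeta-1})\|g\|_\lambda$. Integrating against $\omega|u|^3du$ completes the proof. □

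For $t<0$ the objective need not be convex, so we first locate its global minimizers.

**Lemma 4.** *Under Assumptions 1 and 2, there is $\theta_0>0$ such that $s\|f_{\lambda,t}\|_K\le C$ whenever $-\theta_0\le\theta<0$ and $\lambda\ge s^4+\theta^2$.*

**Proof of Lemma 4.** Let $f=f_{\lambda,t}$. Minimality and $\log v\le v-1$ give
$$\lambda|t|P(f^*)\big(\|f\|_K^2-\|f^*\|_K^2\big)\le P(f)-P(f^*).\tag{6}$$
Put $\ell_a(r)=(e^{ar^2}-1)/a$. This function increases with $|r|$ and satisfies $\ell_a'=2\psi_a$. Also $P(f)=1-|t|\,\mathbb E[\omega\ell_a(r_f)]$. Choose $C_1$ with $|r_{f^*}|\le C_1$, and then $\theta_0\le1$ so that $\ell_a''\ge1$ on $[-2C_1,2C_1]$.

Let $\delta$ be $(f-f^*)(\tilde x)\cdot u$ truncated to $[-C_1,C_1]$. Then $|r_f|\ge|r_{f^*}-\delta|$. With $\bar\psi=\mathbb E[\psi_a(r_{f^*})\mid x,\tilde x]=R+O(|\theta|)$, we obtain
$$\mathbb E[\ell_a(r_f)-\ell_a(r_{f^*})\mid x,\tilde x]\ge-2\bar\psi\delta+\delta^2/2\ge-2\bar\psi^2 .$$
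The right side of (6) is thus at most $C|t|s^{-2}(s^4+\theta^2)$. Since $P(f^*)\ge e^{-C_1^2}$, the claim follows. □

We can now state the upper bound. Define
$$\Delta_{\rm I}=s^{2\zeta}+|\theta|s^{2\zeta-1},\qquad \Delta_{\rm II}=(s^2+|\theta|)^{3/(5-2\zeta)}+|\theta|s^{2\zeta-1},$$
and let $\Delta$ be the one belonging to the case at hand. In both cases $\Delta\ge s^2+|\theta|$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, in Case I or Case II. There are $\lambda_0,C>0$, independent of $s$ and $t$, such that $\Delta^2\le\lambda\le\lambda_0$ implies*
$$\|f_{\lambda,t}-\nabla f_\rho\|_\rho\le C\sqrt\lambda .$$
*In particular, for every $s\in(0,1]$ and $t\in\mathbb R$, a choice of $\lambda$ not depending on $(K,\rho)$ gives error at most $C\min\{1,\Delta\}$.*

**Proof of Theorem 1.** We first check that
$$|B(g)|\le C\sqrt\lambda\,\|g\|_\lambda .\tag{7}$$
In Case I, $h\ge s^{2\zeta}$ and $\zeta\le1/4$ give $h^{\zeta-1}\le s^{-1/2}\le s^{2\zeta-1}$. In Case II, $s^2+|\theta|\le h^{5/2-\zeta}$ gives $(s^2+|\theta|)h^{\zeta-1}\le\sqrt\lambda$, and also $s^{3/2}\le\Delta$. So (7) follows from Lemma 3 in both cases.

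Let $f=f_{\lambda,t}$ and $g=f-f^*$. From $0\le\mathcal E(f,t)\le\mathcal E(0,t)\le4L^2s^{-n-2}$ we get $|\log P(f)|\le4L^2|\theta|$. Hence $c\le P(f)\le C$.

Next, $\psi_a'(r)=e^{ar^2}(1+2ar^2)\ge1/2$ for $r$ between $r_f$ and $r_{f^*}$. This is clear for $t\ge0$. For $t<0$, Lemma 4 and $w|u|^2\le s^2$ give $|a|r^2\le C|\theta|\le C\sqrt{\lambda_0}$, which suffices for small $\lambda_0$. Consequently $S(f,g)\le B(g)-\frac12Q(g)$, and (4) yields
$$\tfrac12Q(g)+\lambda P(f)\|g\|_K^2\le B(g)+\lambda P(f)L\|g\|_K .\tag{8}$$
By Lemma 1(i) and (7), $\|g\|_\lambda^2\le C\sqrt\lambda\|g\|_\lambda$. This proves the first claim.

For the second, take $\lambda=\Delta^2$ if $\Delta^2\le\lambda_0$. Otherwise take $\lambda=s^{-n-2}$, for which $\|f\|_K\le2L$. □

### 2.3. Matching Lower Bound

The next theorem shows that no term of $\Delta_{\rm II}$ can be improved, even if $\lambda$ is chosen with knowledge of $\rho$.

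**Theorem 2.** *Let $X=[0,1]^n$, $Y=[-1,1]$ and $0<\zeta<1/2$. There are $L,c,s_0,\theta_1>0$, depending only on $n$ and $\zeta$, with the following property. For every $s\le s_0$ and $t\in\mathbb R$, some pair $(K,\rho)$ satisfying Assumptions 1 and 2 has*
$$\|f_{\lambda,t}-\nabla f_\rho\|_\rho\ge c\min\{1,\Delta_{\rm II}\}\qquad\text{for all }\lambda>0 .$$
*For $|\theta|>\theta_1$, the pair depends only on the sign of $t$.*

**Proof of Theorem 2.** Write $f=f_{\lambda,t}$ and $d=\|f-f^*\|_\rho$. Let $e_1$ be the first coordinate vector and $\chi(y)=(5y^3-3y)/2$. Parts (1) and (2) treat $|\theta|\le\theta_1$ and fix a small $\theta_1\le1$. They use densities of the form
$$p(x,y)=p_X(x)\Big(\tfrac12+\tfrac32f_\rho(x)y+\tfrac{35}4\big(\mu+\tfrac25f_\rho-2f_\rho^3\big)(x)\,\chi(y)\Big).$$
The polynomial $\chi$ is orthogonal to $1,y,y^2$ on $Y$, and $\int_Y y^3\chi=4/35$. So the conditional mean is $f_\rho$ and the conditional third central moment is $\mu$.

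Put $\eta=1/100$. Our choices have $|f_\rho|\le2\eta$ and $|\mu|\le\eta$, so the bracket is at least $1/4$. The functions $k^{-\zeta}\sin(kx^1)$ and $k^{-\zeta}\cos(kx^1)$ have $\zeta$-Hölder seminorm at most $2$, so Assumption 2 holds uniformly in the frequency $k$ used below.

If $\|f-f^*\|_\infty\le1$, then $|\psi_a'|\le C$ between $r_f$ and $r_{f^*}$. In that case (4), Lemma 1(i) and the Cauchy–Schwarz inequality give
$$|B(g)-\lambda P(f)\langle f,g\rangle_K|\le Cd\,\|g\|_\rho .\tag{9}$$

**(1) The term $|\theta|s^{2\zeta-1}$.** Choose $k\in2\pi\mathbb N$ with $1\le ks\le2$, put $\alpha=\eta k^{-\zeta}$, and take
$$K\equiv1,\qquad f_\rho=\eta x^1,\qquad p_X=1+\alpha\cos(kx^1),\qquad \mu=-\operatorname{sgn}(t)\,\alpha\sin(kx^1).$$
Then $B_0=0$. Using these formulas on all of $\mathbb R^n$, we compute
$$\int_X(\mu(\tilde x+u)-\mu(\tilde x))\,p_X(\tilde x)p_X(\tilde x+u)\,d\tilde x=-\operatorname{sgn}(t)\,\alpha^2\sin(ku^1).$$
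Imposing $\tilde x+u\in X$ changes this by $O(\alpha|u|)$. Since
$$\int\omega w\,u^1\sin(ku^1)\,du=\tfrac12\pi^{n/2}ke^{-k^2s^2/4},$$
we get $\theta B_1(e_1)\le-c|\theta|s^{2\zeta-1}$ for small $s_0$. Lemma 3 with $h=1$ gives $|B_2(e_1)|\le C(\theta_1+s_0)|\theta|s^{2\zeta-1}$. Hence $B(e_1)\le-c|\theta|s^{2\zeta-1}$ when $\theta_1$ and $s_0$ are small.

Here $f$ is a constant vector. If $d<\eta$, then $\langle f,e_1\rangle_K>0$, and (9) gives $B(e_1)\ge-Cd$. Thus $d\ge c\min\{1,|\theta|s^{2\zeta-1}\}$.

**(2) The term $(s^2+|\theta|)^{3/(5-2\zeta)}$.** By part (1), we may assume that this is the larger term of $\Delta_{\rm II}$. Choose $k\in2\pi\mathbb N$ within a factor $2$ of $(s^2+|\theta|)^{-2/(5-2\zeta)}$. Then
$$\Delta_{\rm II}\asymp k^{-3/2}\asymp(s^2+|\theta|)k^{1-\zeta}.$$
As $s_0,\theta_1\to0$, we have $k\to\infty$ and, because $\zeta<1/2$, $ks\to0$ uniformly. The symbol $o(1)$ refers to this limit. Take
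$$K(x,\tilde x)=x^1\tilde x^1+k^{-3}\cos(k(x^1-\tilde x^1)),\qquad f_\rho=\eta\big(\tfrac12(x^1)^2-k^{-5/2}\cos(kx^1)\big),$$
$$p_X=1+\eta k^{-\zeta}\sin(kx^1),\qquad \mu=\operatorname{sgn}(t)(p_X-1).$$
The functions $x^1$, $k^{-3/2}\sin(kx^1)$ and $k^{-3/2}\cos(kx^1)$ form an orthonormal basis of $\mathcal H_K$, and Assumption 1 holds uniformly in $k$.

Let $g_1=\sin(kx^1)e_1$ and $g_2=\cos(kx^1)e_1$. Lemma 3 with $h=1/k$ gives
$$|B(g_1)|\le Ck^{-3/2},\qquad B_2(g_2)=o(k^{-3/2}).$$
To evaluate $B_0(g_2)$ and $B_1(g_2)$, drop the constraint $\tilde x+u\in X$. This costs $O(s^2)$ and $O(sk^{1-\zeta})$, respectively. Then insert
$$R=\tfrac\eta2\big(1+k^{-1/2}\cos(k\tilde x^1)\big)(u^1)^2+O(k^{1/2}|u|^3),$$
$$p_X(\tilde x+u)=p_X(\tilde x)+\eta k^{1-\zeta}\cos(k\tilde x^1)u^1+O(k^{2-\zeta}|u|^2).$$
The term odd in $u$ integrates to zero. Since $k^{1/2}=o(k^{1-\zeta})$ and $ks=o(1)$,
$$B_0(g_2)=\big(\tfrac{\eta^2}4+o(1)\big)k^{1-\zeta}\!\int\omega(u^1)^4du,\qquad \theta B_1(g_2)=\big(\tfrac\eta2+o(1)\big)|\theta|k^{1-\zeta}\!\int\omega w(u^1)^2du .$$
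Therefore $B(g_2)\ge ck^{-3/2}$.

Suppose that $d\le c_1k^{-3/2}$ for a small $c_1$. The $L^2[0,1]$ Gram matrix of $x^1,\sin(kx^1),\cos(kx^1)$ tends to $\operatorname{diag}(\frac13,\frac12,\frac12)$. So all coefficients of $f-f^*$ in these functions are $O(d)$. Hence (9) applies, and
$$\langle f,g_1\rangle_K=k^3(\eta k^{-3/2}+O(d))\ge\tfrac\eta2k^{3/2},\qquad |\langle f,g_2\rangle_K|\le Ck^3d .$$
Taking $g=g_1$ in (9) gives $\lambda P(f)k^3\le C$. Taking $g=g_2$ then gives $ck^{-3/2}\le Cd$, a contradiction for small $c_1$.

**(3) The range $\theta>\theta_1$.** In this part and the next, take $K\equiv1$ and $p(x,y)=p_0(y)+x^1p_1(y)$. Here $p_0$ is an even density, $\int p_1=0$, and $\int yp_1=\beta$ for a small constant $\beta>0$. Then $\rho_X$ is uniform, $f^*=\beta e_1$, and $f$ is a constant vector $b$. It suffices to show $d\ge\beta/2$. Write
$$[\phi_1,\phi_2]_\delta=\iint\psi_a(y-\tilde y-\delta)\phi_1(y)\phi_2(\tilde y)\,dy\,d\tilde y .$$
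This form is antisymmetric at $\delta=0$, so $\mathbb E[\psi_a(y-\tilde y)\mid x,\tilde x]=u^1[p_1,p_0]_0$.

Choose $p_0=1/2$ and $p_1=\frac32\beta y-\frac14\chi(y)$ with $\beta\le1/140$. Direct integration gives
$$[p_1,p_0]_0=e^a\int_Yp_1(y)\,e^{ay^2}\frac{\sinh(2ay)}{2a}\,dy,\qquad \int_Yp_1y^{2j+1}dy=\frac1{2j+3}\Big(3\beta-\frac j{2j+5}\Big).$$
These moments are negative for $j\ge1$, and at most $-1/70$ for $j=1$. The odd power series of $e^{ay^2}\sinh(2ay)/(2a)$ has nonnegative coefficients, and that of $y^3$ is at least $a$. Using $e^a\le1+ae^a$, we find
$$[p_1,p_0]_0\le e^a(\beta-a/70)\le\beta-a/140 .$$
Thus $S(0,e_1)\le C\beta-c\theta_1<0$ for small $\beta$. The objective therefore has positive derivative at $0$ in the direction $e_1$. It is strictly convex, and it is even in each $b^l$ with $l\ge2$. So $b=b^1e_1$ with $b^1<0$, and $d\ge\beta$.

**(4) The range $\theta<-\theta_1$.** Put $A=-a>0$. Let $\varphi$ be a smooth even unimodal density supported in $[-\frac12,\frac12]$. With small constants $\kappa,\kappa'>0$, take
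$$p_0=(1-\kappa)\varphi+\tfrac\kappa2\mathbf 1_Y,\qquad p_1=-\kappa'\varphi'''-\beta\varphi' .$$
For smooth $\phi_1$ and integrable $\phi_2$, both supported in $Y$, and for $|\delta|\le1$,
$$|[\phi_1,\phi_2]_\delta|+|\partial_\delta[\phi_1,\phi_2]_\delta|\le C\|\phi_1\|_{C^2}\|\phi_2\|_{L^1}(1+A)^{-3/2}.\tag{10}$$
This is immediate for $A\le1$. For $A>1$, write $\psi_a=-(e^{-Ar^2})'/(2A)$ and move the derivatives onto $\phi_1$. The same bound holds for $[\phi_2,\phi_1]_\delta=-[\phi_1,\phi_2]_{-\delta}$.

Integration by parts and Plancherel's formula give
$$[\varphi''',\varphi]_0=\frac1{4\sqrt\pi A^{3/2}}\int\tau^4|\hat\varphi(\tau)|^2e^{-\tau^2/4A}d\tau\ge cA(1+A)^{-5/2},$$
where we restrict to $|\tau|\le\min\{1,\sqrt A\}$ for the inequality. Also $|[\varphi''',\mathbf 1_Y]_0|\le CA(1+A)^{-5/2}$. For $A>1$ this is (10). For $A\le1$ it holds because $\psi_a(r)=r+O(A)$ and $\varphi'''$ annihilates affine functions.

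Fix $\kappa$ so small that $[\varphi''',p_0]_0\ge cA(1+A)^{-5/2}$. Then fix $\kappa'$ so that $|p_1|\le\kappa/4$ for all small $\beta$. Assumption 2 holds, and
$$[p_1,p_0]_0\le(1+A)^{-3/2}\Big(C\beta-\frac{cA}{1+A}\Big).$$

Suppose that $|b-\beta e_1|<\beta/2$, and put $\delta=b\cdot u$. By (10),
$$\mathbb E[\psi_a(r_b)\mid x,\tilde x]=[p_0,p_0]_\delta+u^1[p_1,p_0]_0+O\big(|\delta|(1+A)^{-3/2}\big).$$
The convolution $\Phi=p_0*p_0$ is even and unimodal, so
$$\delta[p_0,p_0]_\delta=\delta\int_0^\infty\psi_a(r)\big(\Phi(\delta+r)-\Phi(\delta-r)\big)dr\le0 .$$
The law of $u$ is invariant under permutations and sign changes of its coordinates. It follows that
$$S(b,b)\le\beta\,\mathbb E\Big[\omega|u|^2(1+A)^{-3/2}\Big(C\beta-\frac{cA}{1+A}\Big)\Big].\tag{11}$$

Let $v=|u|^2/2s^2$, so that $A=|\theta|e^{-v}$. The density $\prod_l(1-|u^l|)_+$ of $u$ is nonincreasing along rays. Under the weight $\omega|u|^2(1+A)^{-3/2}$, the variable $v$ therefore has density proportional to
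$$v^{n/2}e^{-v}(1+A)^{-3/2}F(v)$$
with $F$ nonincreasing.

Put $T=1+\log(|\theta|/\theta_1)\geq1$. The mass of $(T,\infty)$ is at most $CF(T)T^{n/2}e^{-T}$. The mass of $[T-\frac12,T]$, where $A\le1$, is at least $cF(T)T^{n/2}e^{-T}$. A fixed fraction of the total mass thus lies in $[0,T]$, where $A\ge\theta_1/e$.

For a small constant $\beta$, (11) now gives $S(b,b)<0$. This contradicts (4), which gives $S(b,b)=\lambda P(b)|b|^2\geq0$. □

For $\zeta\le1/4$ the cube also satisfies the boundary condition of Case I. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *Fix a sufficiently large $L$, and consider the worst-case error over Assumptions 1 and 2 with the best $\lambda$, for $s\le s_0$.*

*(i) On the cube, with $\zeta<1/2$, it is comparable to $\min\{1,\Delta_{\rm II}\}$ for every $t\in\mathbb R$.*

*(ii) Over all sets of Case I, it is comparable to $\min\{1,|t|s^{2\zeta-n-3}\}$ for every $|t|\ge s^{n+3}$.*

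*(iii) In both settings, it tends to zero as $s\to0$ if and only if $|t|=o(s^{n+3-2\zeta})$.*

**Remark 2.** *For $|t|\le s^{n+3}$, Theorem 1 gives $s^{2\zeta}$ under the assumptions of [12]. This is the fourth power of the bound $s^{\zeta/2}$ stated there. For $|t|\le s^{n+5}$ on a Lipschitz domain it gives $s^{6/(5-2\zeta)}$, which is also the exact worst-case order for ordinary GL on the cube.*

**Remark 3.** *For fixed $t\ne0$ we have $|\theta|\to\infty$ as $s\to0$. Parts (3) and (4) above then give a single pair $(K,\rho)$ contradicting [12, Theorem 2]. Two steps of the proof in [12] account for the discrepancy. Its Lemma 1 bounds $\omega$ by $1$, although $\sup\omega=s^{-n-2}$. Its Theorem 1 replaces $y-\tilde y$ by the conditional mean under a weight that itself depends on $y$ and $\tilde y$.*

## 3. Empirical Scheme

This section transfers Theorem 1 to a finite sample. Given independent observations $z_1,\dots,z_m$ with $m\ge2$, let $\hat P(f)$ be the average of $e^{t\omega r_f^2}$ over all $m^2$ ordered pairs. The empirical objective of [12] is
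$$t^{-1}\log\hat P(f)+\lambda\|f\|_K^2,\tag{12}$$
interpreted as a limit at $t=0$. Let $f_{\mathbf z}$ minimize (12) over the ball $\|f\|_K\le L/s$. This constraint takes the place of Lemma 4. As in the analysis of kernel ridge regression [18], we measure fluctuations in the regularized norm.

**Theorem 3.** *Let $\nu=2$ in Case I and $\nu=(2n+3)/(n+3)$ in Case II. Under the hypotheses of Theorem 1, with $\lambda_0$ small enough and $\Delta^2\le\lambda\le\lambda_0$, we have $\|f_{\mathbf z}-\nabla f_\rho\|_\rho\le C\sqrt\lambda$ with probability at least*
$$1-C\lambda^{-\nu}\big(m^{-1}s^{-2}+m^{-2}s^{-n-2}\big).$$

**Proof of Theorem 3.** We have $\|g\|_\infty^2\le N\|g\|_\lambda^2$ with $N=C\lambda^{1-\nu}$. This is clear in Case I. In Case II, (2) and the equivalence of norms for affine functions on a cone of small height $r$ give
$$|g(x)|^2\le C(r^{-n}\|g\|_\rho^2+r^3\|g\|_K^2),$$
and we take $r^{n+3}=\lambda$.

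Let $\hat B$ and $\hat Q$ be the averages of the integrands of $B$ and $Q$ over pairs $i\ne j$. We regard them as a linear functional and a Hilbert–Schmidt operator on the Hilbert space $(\mathcal H_K^n,\|\cdot\|_\lambda)$. Their summands have norms at most $C\sqrt N\omega|u|$ and $N\omega|u|^2$.

Put $V=m^{-1}s^{-2}+m^{-2}s^{-n-2}$ and expand the variances. Disjoint pairs are independent. Pairs sharing one index are controlled by the conditional means of these bounds, and pairs sharing both indices by their second moments. This gives
$$\mathbb E\|\hat B-B\|^2\le CNV,\qquad \mathbb E\|\hat Q-Q\|_{\rm HS}^2\le CN^2s^2V .$$
Note that $N\le C/\lambda$. By Chebyshev's inequality, outside an event of probability $C\lambda^{-\nu}V$ we have $\|\hat B-B\|\le\sqrt\lambda$ and $\|\hat Q-Q\|_{\rm HS}\le c$ for a small constant $c$. Then (7) holds for $\hat B$, and the second inequality of Lemma 1(i) holds for $\hat Q$.

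On the ball we have $|a|r_f^2\le C|\theta|$. Hence $c\le\hat P(f)\le C$ and $\psi_a'(r_f)\ge1/2$ there. The ball contains $f^*$, so the derivative of (12) at $f_{\mathbf z}$ in the direction $f^*-f_{\mathbf z}$ is nonnegative. This yields (8) with $\hat P$, $(1-\frac1m)\hat B$ and $(1-\frac1m)\hat Q$ in place of $P$, $B$ and $Q$. We conclude as in Theorem 1. □

**Remark 4.** *For the tilts in Remark 2, $\Delta\asymp s^\gamma$ with $\gamma=2\zeta$ in Case I and $\gamma=6/(5-2\zeta)$ in Case II. Take $\lambda=\Delta^2$ and let $s$ be a large constant times $m^{-\vartheta}$, where*
$$\vartheta=\min\Big\{\frac1{2+2\gamma\nu},\ \frac2{n+2+2\gamma\nu}\Big\}.$$
*This gives error $O(m^{-\gamma\vartheta})$ at any fixed confidence level. In Case I the exponent is $\min\{\zeta/(1+4\zeta),\,4\zeta/(n+2+8\zeta)\}$, more than three times $\zeta/(2n+4+6\zeta)$. Like [12], and unlike [1], we assume that the density is bounded below.*

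## 4. Fixed Tilts with Independent Noise

The examples in Theorem 2 use noise whose law changes with $x$. We now show that a fixed negative tilt is consistent when the noise is independent of $x$, provided that $\lambda$ is rescaled. The following condition replaces Assumption 2.

**Assumption 3.** *$X$ is the closure of a bounded connected Lipschitz domain, and $L^{-1}\le p_X\le L$ on $X$. The response is $y=f_\rho(x)+\epsilon$, where $\epsilon$ is independent of $x$ and has a density $p_\epsilon\in H^1(\mathbb R)$.*

Here $f_\rho$ is defined by the model, and $\epsilon$ need not have a mean. The condition covers the noise laws used in the experiments of [12]: Cauchy, Gaussian, chi-square with five degrees of freedom, and their mixtures. Constants may now depend on $p_\epsilon$. The Fourier argument below follows Fan et al. [13].

**Theorem 4.** *Under Assumptions 1 and 3, there are $\sigma_0,C>0$, independent of $s,t,m$, with the following property. Suppose that $\theta\le-e$ and $\sigma:=s\sqrt{\log|\theta|}\le\sigma_0$, and take $\lambda=s^2\sigma^{n+2}/|t|$. Then*
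$$\|f_{\lambda,t}-\nabla f_\rho\|_\rho\le C\sigma .$$
*With probability at least $1-C/m-C/(\lambda\sqrt{|t|m})$, the same bound holds for every unconstrained minimizer of (12).*

**Proof of Theorem 4.** Put $A=|t|\omega$, $\Lambda=|t|\lambda=s^2\sigma^{n+2}$ and $\xi=\epsilon-\tilde\epsilon$. The characteristic function of $\xi$ is $|\hat p_\epsilon|^2$, so
$$\Psi_A(\delta):=\mathbb E_\xi\big[e^{-A\xi^2}-e^{-A(\xi+\delta)^2}\big]=\frac1{\sqrt{4\pi A}}\int(1-\cos\tau\delta)\,|\hat p_\epsilon(\tau)|^2e^{-\tau^2/4A}d\tau\ge0 .$$
Let $W=\min\{A,A^{-1/2}\}$. The bounds $|\hat p_\epsilon|\le1$ and $\int\tau^2|\hat p_\epsilon|^2<\infty$ give $\Psi_A(\delta)\le CW\delta^2$. Restricting to $|\tau|\le c\min\{1,\sqrt A\}$ gives $\Psi_A(\delta)\ge cW\delta^2$ for $\delta$ in any fixed bounded interval.

Let $T=\log|\theta|\ge1$ and $v=|u|^2/2s^2$. Then $A=e^{T-v}$ and $W\le e^{-|v-T|/2}$. On the shell $T\le v\le T+1$ we have $W\ge1/e$ and $|u|\le2\sigma$. Polar coordinates and the cone condition give, for small $\sigma_0$,
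$$\mathbb E[W|u|^4]\le Cs^{n+4}T^{n/2+1}=C\Lambda,\qquad \mathbb E[W(g(\tilde x)\cdot u)^2]\ge c\,s^2\sigma^n\|g\|_\rho^2 .\tag{13}$$
In particular $\mathbb E\Psi_A(R)\le C\Lambda$, and so
$$P(f^*)-P(f^*+g)\ge\mathbb E\Psi_A(R-g(\tilde x)\cdot u)-C\Lambda .\tag{14}$$
With probability at least $1/2$, both $|u|\ge2\sigma$, which implies $A\le1$, and $|\xi|\le C$. Hence $P(f^*)\ge c$. By Chebyshev's inequality, $\hat P(f^*)\ge c/2$ with probability at least $1-C/m$.

Write $\hat P=\frac1m+(1-\frac1m)U$, where $U$ is the average over pairs $i\ne j$. Define
$$\mathcal D=\sup_g\frac{|(U-P)(f^*+g)-(U-P)(f^*)|}{1+\|g\|_K^2}.$$
By Hoeffding's representation [19], $U$ is an average of means over $\lfloor m/2\rfloor$ independent pairs. Each increment $e^{-Ar_{f^*+g}^2}-e^{-Ar_{f^*}^2}$ is a $1$-Lipschitz function of $\sqrt A\,g(\tilde x)\cdot u$ that vanishes at zero. By the contraction principle [20, Theorem 4.12], such functions increase an absolute Rademacher average by at most a factor $2$. After symmetrization, the expected supremum of the numerator over $\|g\|_K\le2^j$ is therefore at most
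$$C2^jm^{-1/2}(\mathbb E[A|u|^2])^{1/2}\le C2^j\sqrt{|t|/m}.$$
Summing over dyadic shells gives $\mathbb E\mathcal D\le C\sqrt{|t|/m}$. For any small fixed $c_2$, we thus have $\mathcal D\le c_2\Lambda$ with probability at least $1-C/(\lambda\sqrt{|t|m})$.

Let $f^*+g$ minimize (12). Inequality (6) uses only minimality, so it holds with $\hat P$ in place of $P$. Together with (14) it gives, on the two events above,
$$\mathbb E\Psi_A(R-g(\tilde x)\cdot u)+c\Lambda\|g\|_K^2\le C\Lambda+\mathcal D(1+\|g\|_K^2),$$
where the expectation is taken with $g$ held fixed. For the population minimizer the same inequality holds with $\mathcal D=0$.

It follows that $\|g\|_K\le C$ and $\mathbb E\Psi_A(R-g(\tilde x)\cdot u)\le C\Lambda$. The argument of $\Psi_A$ is now bounded. The lower bound on $\Psi_A$ and (13) give $s^2\sigma^n\|g\|_\rho^2\le C\Lambda$, which is the claim. □

**Remark 5.** *For fixed $t<0$ the population error is $O(s\sqrt{\log(1/s)})$, and the bound grows only like $\sqrt{\log|t|}$ in the tilt. With $s=m^{-1/(2n+8)}$, the empirical error is $O(m^{-1/(2n+8)}\sqrt{\log m})$ with probability tending to one. This exponent exceeds $\zeta/(2n+4+6\zeta)$, although the noise is unbounded and $p_X$ need not be continuous.*

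## 5. Conclusions

We have determined the worst-case approximation error of TGL on the cube, up to constants, for every tilt and every small bandwidth. Under the original assumptions, uniform consistency holds exactly when $|t|=o(s^{n+3-2\zeta})$, and small tilts give much faster rates than previously stated. Fixed negative tilts remain consistent for independent noise with an $H^1$ density, without any moment condition.

The lower bound concerns the population scheme, in the worst case over kernels and distributions. We do not claim that the sample exponents in Remarks 4 and 5 are optimal, or that the term $s^{2\zeta}$ is sharp for rough boundaries. Both questions remain open.

## References

1. Mukherjee, S.; Zhou, D.X. Learning coordinate covariances via gradients. *J. Mach. Learn. Res.* **2006**, *7*, 519–549.
2. Ying, Y.; Campbell, C. Learning coordinate gradients with multi-task kernels. In *Proceedings of COLT*, 2008.
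3. Mukherjee, S.; Wu, Q.; Zhou, D.X. Learning gradients on manifolds. *Bernoulli* **2010**, *16*, 181–207.
4. Guo, X. Learning gradients via an early stopping gradient descent method. *J. Approx. Theory* **2010**, *162*, 1919–1944.
5. Ye, G.B.; Xie, X. Learning sparse gradients for variable selection and dimension reduction. *Mach. Learn.* **2012**, *87*, 303–355.
6. Feng, Y.; Yang, Y.; Suykens, J.A.K. Robust gradient learning with applications. *IEEE Trans. Neural Netw. Learn. Syst.* **2016**, *27*, 822–835.
7. Liu, Z.; Li, M. On the estimation of derivatives using plug-in kernel ridge regression estimators. *J. Mach. Learn. Res.* **2023**, *24*; arXiv:2006.01350.
8. Hou, Y.; Li, Y. Kernel ridge regression over Hölder classes: Function and derivative losses. *arXiv* **2026**, arXiv:2607.26065.
9. Li, T.; Beirami, A.; Sanjabi, M.; Smith, V. On tilted losses in machine learning: Theory and applications. *J. Mach. Learn. Res.* **2023**, *24*(142), 1–79.
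10. Wang, Y.; Chen, H.; Liu, W.; He, F.; Gong, T.; Fu, Y.; Tao, D. Tilted sparse additive models. In *Proceedings of ICML*, 2023; pp. 35579–35604.
11. Aminian, G.; Asadi, A.R.; Li, T.; Beirami, A.; Reinert, G.; Cohen, S.N. Generalization and robustness of the tilted empirical risk. *arXiv* **2024**, arXiv:2409.19431.
12. Liu, L.; Song, B.; Pan, Z.; Yang, C.; Xiao, C.; Li, W. Gradient learning under tilted empirical risk minimization. *Entropy* **2022**, *24*, 956.
13. Fan, J.; Hu, T.; Wu, Q.; Zhou, D.X. Consistency analysis of an empirical minimum error entropy algorithm. *Appl. Comput. Harmon. Anal.* **2016**, *41*, 164–189.
14. Steinwart, I.; Christmann, A. *Support Vector Machines*; Springer: New York, NY, USA, 2008.
15. Stein, E.M. *Singular Integrals and Differentiability Properties of Functions*; Princeton University Press: Princeton, NJ, USA, 1970.
16. Young, L.C. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **1936**, *67*, 251–282.
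17. Marchaud, A. Sur les dérivées et sur les différences des fonctions de variables réelles. *J. Math. Pures Appl.* **1927**, *6*, 337–425.
18. Caponnetto, A.; De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* **2007**, *7*, 331–368.
19. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
20. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin, Germany, 1991.
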